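# The Complexity of No-σ-Regret Learning in Convex Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Gordon, Greenwald, Marks and Zinkevich defined correlated equilibrium in convex games by means of *σ-transformations*, which replace every action in an arbitrary set by one fixed action. An agent has no σ-regret exactly when it has no swap regret, and swap regret is now known to take exponentially many rounds to minimize. That lower bound does not apply to σ-regret, so it has remained possible that σ-regret can be minimized at a polynomial rate in polynomial time. We show that this can be done if and only if NP = RP.

In one direction, we give an algorithm whose played actions have σ-regret $\tilde O(d\sqrt T)$ on every $d$-dimensional feasible region, against adaptive opponents. On polytopes it runs in polynomial time given an NP oracle. In the other direction, unless NP = RP, no polynomial-time learner guarantees σ-regret $\mathrm{poly}(s)\,T^{1-\delta}$ on polytopes of description length $s$, for any $\delta>0$. This holds even for mixed strategies and oblivious opponents. Under this assumption, the best exponent of $T$ is therefore $1/2$ for unrestricted learners and $1$ for efficient ones.

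## 1 Introduction

We would like the agents in a repeated convex game to learn a correlated equilibrium in polynomial time. In such a game each agent picks a point of a convex set $A\subset\mathbb R^d$, and its payoff is linear in that point once the other agents' choices are fixed. Extensive-form and Bayesian games are examples. The corners of $A$ are the pure strategies, and there are usually exponentially many of them.

Gordon, Greenwald, Marks and Zinkevich [1] studied this problem and gave a learner whose cost per round grows with the number of corners. They also introduced three types of regret between external and swap regret: linear regret, finite-element regret, and σ-regret.

The two ends of this range are now well understood. Linear regret can be minimized efficiently [2], as can regret against transformations built from polynomially many features [3], but these guarantees fall short of correlated equilibrium. Swap regret does lead to correlated equilibrium [4]. It can be held to $\tilde O(T^{(d+1)/(d+3)})$ in fixed dimension [5], and its average can be brought below $\epsilon$ in $(d/\epsilon)^{O(1/\epsilon)}$ rounds [6, 7]. However, on some polytopes every learner needs $\exp(\Omega(\min\{d^{1/14},\epsilon^{-1/6}\}))$ rounds [8].

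None of these results settles σ-regret, which is the notion that [1] uses to *define* correlated equilibrium in convex games. A σ-transformation may test an arbitrary property of the recommended action, so no fixed list of features represents all of them. But it has only one destination, while the lower bound for swap regret needs a new destination every few rounds. A learner with σ-regret $\mathrm{poly}(d)\,T^{1-\delta}$ and polynomial running time would reach approximate correlated equilibria, in the sense of [1], in polynomial time.

We determine when such a learner exists. First, there is no statistical obstacle: σ-regret $\tilde O(d\sqrt T)$ is achievable on every feasible region (Sec. 3). The bound is for the actions actually played, and it holds against opponents who react to them. Second, an efficient learner with any polynomial rate could be used to approximate the chromatic number of a graph, and would imply NP = RP (Sec. 4). Since our algorithm needs nothing more than an NP oracle, the two results meet in an equivalence, Theorem 6.

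The hardness result does not follow from the difficulty of finding the best transformation in hindsight. Optimizing over linear transformations is also intractable in general, and yet linear regret can be minimized [2]. Nor does it follow from the difficulty of finding fixed points [9], which constrains only learners that play a single point deterministically. To our knowledge, this is the first type of Φ-regret for linear losses for which a $\sqrt T$ rate is attainable and every polynomial rate is NP-hard to attain.

## 2 Online convex programming

An **online convex program** (OCP) has a compact convex feasible region $A\subset\mathbb R^d$ and a compact convex set $L\subset\mathbb R^d$ of loss vectors. In round $t=1,\dots,T$ the learner plays $a_t\in A$, then sees $l_t\in L$ and pays $l_t\cdot a_t$. We scale the problem so that

$$|l\cdot(a-x)|\le 1\qquad \forall l\in L,\ \forall a,x\in A.$$

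An **oblivious** opponent fixes all the loss vectors in advance. An **adaptive** opponent may choose $l_t$ knowing everything that happened before round $t$, but independently of the learner's random draw in round $t$.

Following [1], the **σ-transformation** $\phi_{\sigma,x}$ sends every point of a measurable set $\sigma\subseteq A$ to the **target** $x\in A$ and fixes all other points. For a given target, the best $\sigma$ consists of the played points that gain from the replacement. So, writing $y_+=\max(y,0)$, the **σ-regret** is

$$\rho_T^\sigma=\sup_{x\in A}R(x),\qquad R(x)=\sum_{a}\Big(\sum_{t:\,a_t=a}l_t\cdot(a-x)\Big)_+ .\tag{1}$$

Taking $\sigma=A$ shows that σ-regret is at least external regret. **Swap regret** $\rho_T^{\rm SWAP}$ allows every measurable map from $A$ to itself.

For our hardness result we give the learner more freedom. A **mixed** learner outputs in round $t$ a distribution $p_t$ on $A$, as an explicit list of points and probabilities, and is charged

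$$R(x)=\sum_a\Big(\sum_t p_t(a)\,l_t\cdot(a-x)\Big)_+ .\tag{2}$$

Eq. 1 is the case in which each $p_t$ is a point mass. Learners of either kind may be randomized.

When we discuss running time, $A\subseteq[0,1]^d$ is a polytope given by rational inequalities of total length $s\ge\max(d,2)$, the set $L$ is the unit $\ell_1$ ball, and the loss vectors are rational. The learner receives $A$ and $T$. It is **efficient** if its running time is polynomial in $s$, $T$ and the lengths of the loss vectors. It has a **polynomial rate** if there are constants $b$ and $\delta>0$ such that $\mathbb E\,\rho_T^\sigma\le s^bT^{1-\delta}$ for all $A$, all $T$ and all opponents of the type under discussion.

## 3 Algorithm

Eq. 1 asks two things of a learner. It must reuse its actions, since the positive part turns the noise on a rarely played action into regret. It must also have enough different actions to keep up with every target. Our algorithm keeps a growing pool of actions and attaches a toll to each. It forecasts the loss vector and plays the pool action with the least forecast loss plus toll. The tolls will pay for the noise, and the pool will grow so that no target beats the tolled price by much in total.

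The forecasting step is a form of defensive forecasting [10, 11]; Farina and Perdomo [12] also obtain Φ-regret bounds from forecasts. The pool is a family of ε-nets [13], maintained by randomized rounding of increasing weights as in online set cover [14]. Hu, Schneider and Wu [15] use several scales at once to balance noise against rounding in one dimension.

Fix $T\ge2$ and a failure probability $\gamma\in(0,1)$. We use the seminorms $\|v\|=\sup_{l\in L}|l\cdot v|$ and $\|l\|_*=\sup_{a,x\in A}|l\cdot(a-x)|$. Choose a set $X\subseteq A$ of $N$ points whose convex hull is within $1/T$ of every point of $A$. Choose also a finite set $\mathcal M\subseteq L$ of **forecasts** that is within $1/T$ of every point of $L$. By the usual volume argument, $(3T)^d$ points suffice for each set. The function $R$ is convex and $T$-Lipschitz, so

$$\rho_T^\sigma\le 1+\max_{x\in X}R(x).\tag{3}$$

Our parameters are

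$$J=\lceil\log_2\sqrt T\rceil,\qquad \theta_j=2^{j-J}\ \ (0\le j\le J),\qquad \alpha=\frac{\theta_0}{J+2},$$

and an integer $\Lambda\ge 3\ln\big(4(J+1)N|\mathcal M|/\gamma\big)$. Note that $\sqrt T\le1/\theta_0\le2\sqrt T$.

The **pool** is a list of entries $e$, each with a point $a_e\in X$ and a **toll** $c_e\in\{\theta_0,\dots,\theta_J\}$. Initially it holds, for each $j$, $2^j\Lambda$ entries with toll $\theta_j$ and independent uniform points of $X$. For a forecast $\mu$, let $e(\mu)$ be the first entry that minimizes $\mu\cdot a_e+c_e$.

We keep two positive weight functions on $X$, starting from $W_1\equiv1/N$ and $\Psi_1\equiv1$. We write $|W|$ for the total weight, and $x\sim W$ for a draw proportional to $W$. Each entry also has a positive function $B_e$ on $X$, equal to $1$ when the entry is created, and we set $\pi_e=B_e/(1+B_e)$. Round $t$ has four steps.

1. For each entry let $v_e=\mathbb E_{x\sim\Psi_t}[\pi_e(x)(a_e-x)]$. Find a distribution $Q$ on $\mathcal M$ such that
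$$\mathbb E_{\mu\sim Q}\big[(l-\mu)\cdot v_{e(\mu)}\big]\le 4/T\qquad\forall l\in L.\tag{4}$$
2. Draw $\mu_t\sim Q$, set $e_t=e(\mu_t)$, play $a_t=a_{e_t}$, and observe $l_t$.
3. Let $\xi_t(x)=(l_t-\mu_t)\cdot(a_t-x)/4$. Set $\Psi_{t+1}=\Psi_t\,(1+\theta_0\pi_{e_t}\xi_t)$, and then multiply $B_{e_t}$ by $1+c_{e_t}\xi_t$.
4. Let $g_t(x)=(\mu_t\cdot(a_t-x)+c_{e_t})_+$ and $W_{t+1}=W_t\,(1+\alpha g_t)$. For each $j$, make $2^j\Lambda$ independent trials. A trial draws $x\sim W_t$ and, with probability $\alpha g_t(x)$, adds an entry with point $x$ and toll $\theta_j$.

These steps are well defined. We have $|\xi_t|\le1/2$, and $g_t\le2$ gives $\alpha g_t\le1$. For each $l\in L$, the nearest forecast has $(l-\mu)\cdot v_{e(\mu)}\le\|l-\mu\|_*\le1/T$. The expression in Eq. 4 is affine in $l$, so the minimax theorem supplies $Q$.

To analyze the algorithm, define the noise that an entry's toll fails to cover:

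$$D_e(x)=\sum_{t:\,e_t=e}\big[(l_t-\mu_t)\cdot(a_e-x)-c_e\big].$$

In each round, $l_t\cdot(a_t-x)$ is at most $g_t(x)$ plus the corresponding term of $D_{e_t}(x)$. Grouping rounds by entry instead of by point can only increase the sum in Eq. 1, so

$$R(x)\le\sum_t g_t(x)+\sum_e D_e(x)_+ .\tag{5}$$

The first sum is controlled by the following lemma, which is proved in Appendix A.

**Lemma 1** *With probability at least $1-\gamma/2$, we have $|W_{T+1}|\le3$, and for each $j$ the final pool has at most $3\cdot2^j\Lambda$ entries with toll $\theta_j$.*

Since $\ln(1+y)\ge y/2$ on $[0,1]$, the event in Lemma 1 implies, for every $x\in X$,

$$\sum_t g_t(x)\le\frac{2\ln(3N)}{\alpha}\le\frac{2(J+2)\Lambda}{\theta_0},\qquad\qquad \sum_e\frac1{c_e}\le\frac{3(J+1)\Lambda}{\theta_0}.\tag{6}$$

We turn to the second sum. Using $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$, and $\xi_t^2\le1/4$, the final value of $B_e$ satisfies

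$$\ln B_e(x)\ge c_eD_e(x)/4 .$$

When entry $e$ is played, $1+B_e$ is multiplied by $1+c_e\pi_e\xi_t$. Since $\theta_0\le c_e$, Bernoulli's inequality gives $(1+c_e\pi_e\xi_t)^{\theta_0/c_e}\le1+\theta_0\pi_e\xi_t$. Multiplying over all rounds,

$$\ln\Psi_{T+1}(x)\ \ge\ \sum_e\frac{\theta_0}{c_e}\ln\frac{1+B_e(x)}2\ \ge\ \theta_0\sum_e\Big(\frac{D_e(x)_+}4-\frac{\ln2}{c_e}\Big).\tag{7}$$

On the other hand, $|\Psi_{t+1}|=|\Psi_t|\,\big(1+\theta_0(l_t-\mu_t)\cdot v_{e_t}/4\big)$. The vector $l_t$ does not depend on the draw of $\mu_t$, so Eq. 4 gives $\mathbb E|\Psi_{T+1}|\le N(1+1/T)^T\le3N$. By Markov's inequality, with probability at least $1-\gamma/2$ every $x\in X$ has $\ln\Psi_{T+1}(x)\le\ln(6N/\gamma)\le\Lambda$. Then Eq. 7 says

$$\sum_e D_e(x)_+\le\frac{4\Lambda}{\theta_0}+4\ln2\sum_e\frac1{c_e}.$$

Together with Eqs. 3, 5 and 6, this gives $\rho_T^\sigma\le11(J+2)\Lambda/\theta_0\le22(J+2)\Lambda\sqrt T$. Taking the least admissible $\Lambda$, we obtain our first main result.

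**Theorem 2** *In every $d$-dimensional OCP, against every adaptive opponent, the actions played by the algorithm satisfy*

$$\rho_T^\sigma=O\Big(\sqrt T\,\log T\,\big(d\log T+\log(1/\gamma)\big)\Big)$$

*with probability at least $1-\gamma$.*

The exponent of $T$ is optimal, because external regret is already $\Omega(\sqrt T)$ on an interval.

On a polytope we can take $X$ to be the set of corners. The weights $W_t(x)$ and $\Psi_t(x)$ are easy to evaluate up to normalization, and the only expensive operation is sampling from them. An NP oracle suffices for that; Appendix B gives the details.

**Corollary 3** *On polytopes there is a learner that is efficient given an NP oracle, plays only corners, and has expected σ-regret at most $\mathrm{poly}(s)\sqrt T\log^2T$ against adaptive opponents. If NP = RP, the oracle is unnecessary.*

## 4 Hardness

We now show that an efficient learner with a polynomial rate can color graphs. We rely on the following theorem of Zuckerman [16], which derandomizes a result of Feige and Kilian [17]: *for every $\epsilon>0$, it is NP-hard to approximate the chromatic number of an $n$-vertex graph within a factor $n^{1-\epsilon}$.*

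Our opponent walks through a binary tree and skips random subtrees, as in the swap regret lower bounds of [6, 7]. As in [8], each depth of the tree has its own block of coordinates, and each node has a random linear test on that block. The new feature is that a good coloring of a graph supplies a short list of points, which we call keys, such that every test is passed perfectly by some key. This turns swap regret into σ-regret. The learner can escape only by playing a point that does well on a test it has not yet seen, and such a point reveals a large independent set. (The use of coloring to show hardness of learning goes back to Pitt and Valiant [18].)

A point prepared in advance can still earn a small constant fraction of a test's value. The learner may also spread one point over many depths, and a σ-transformation cannot replace just part of a point. For these reasons we need a new analysis of the tree.

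Throughout this section, fix an efficient mixed learner with $\mathbb E\rho_T^\sigma\le s^bT^{1-\delta}$ against oblivious opponents, where $0<\delta<1$. We take $b$ to be an integer large enough that the learner lists at most $T^b$ points in total whenever $s$ and the length of each loss vector are at most $T$. Define constants, in this order, by

$$\beta=\frac1{\lceil20/\delta\rceil},\quad\eta=\frac{\beta^2}8,\quad h=\frac2\eta,\quad C=\Big\lceil\frac{4(b(h+3)+4)}\delta\Big\rceil,\quad r=2hC(b+3).$$

Let $G=([n],E)$ be a graph with chromatic number at most $n^{1/r}$, where $n$ is large in terms of these constants. Choose $T=2^K$ with $n^C\le T<2n^C$.

### 4.1 The feasible region

The polytope $A$ has a coordinate $\lambda_k$ for each depth $k=0,\dots,K$. For each **slot** $(k,i)$ with $i\in[r]$, it has a coordinate $y^{ki}_v$ for each $v\in[n]$ and a coordinate $z^{ki}_{vv'}$ for each unordered pair of distinct vertices. The constraints are

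$$\sum_k\lambda_k=1,\qquad 0\le y^{ki}_v\le\lambda_k,\qquad0\le z^{ki}_{vv'}\le\lambda_k,$$

$$\sum_{v\in U}y^{ki}_v\le\lambda_k+\sum_{\{v,v'\}\subseteq U}z^{ki}_{vv'}\qquad\forall U\subseteq[n],\ |U|=h.\tag{8}$$

The constraints in Eq. 8 are scaled clique inequalities of Padberg [19]. The polytope does not depend on $E$, and its description has length $s\le n^{h+3}\le T$.

For a point $a\in A$, the **score** of vertex $v$ in slot $(k,i)$ is

$$y_v^{ki}-\sum_{\{v',v''\}\in E}z^{ki}_{v'v''}.$$

It is at most $\lambda_k$. Call $v$ **heavy** in this slot if its score exceeds $\lambda_k/h$. The heavy vertices of a slot contain no $h$-clique of $G$, because summing the scores over such a clique would contradict Eq. 8.

A **test** at depth $k$ is a tuple $(v_1,\dots,v_r)\in[n]^r$. Its **value** at $a$ is the average over $i$ of the score of $v_i$ in slot $(k,i)$. This is a linear function of $a$, and it is at most $\lambda_k$.

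For the analysis only, fix a proper coloring of $G$ with at most $n^{1/r}$ colors. A **key** is specified by a depth $k$ and color classes $I_1,\dots,I_r$. It has $\lambda_k=1$, $y^{ki}$ equal to the indicator of $I_i$, and $z^{ki}_{vv'}=y^{ki}_vy^{ki}_{v'}$. Its other coordinates are zero. Keys lie in $A$, because $q\le1+\binom q2$ for every integer $q\ge0$. There are at most $(K+1)n$ keys.

Color classes contain no edges. Hence every test at depth $k$ has nonnegative value at every key of depth $k$, and has value $1$ at the key with $v_i\in I_i$ for all $i$.

### 4.2 The loss sequence

Identify the rounds with the leaves of a complete binary tree of depth $K$, from left to right. Let $\nu_k(t)$ be the ancestor of leaf $t$ at depth $k$. A node **starts** at its leftmost leaf.

Give each node $\nu$ an independent uniformly random test at its depth, and write $Y_\nu(a)$ for the value of this test. Independently, **erase** each right child with probability $\beta$. A round is **live** if no node on its path from the root is erased. The expected number of live rounds is $(2-\beta)^K$.

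Depth $k$ carries a bonus $w_k=\frac12(1+\beta)^{k-K}$. In a live round the payoff vector $u_t$ is given by

$$u_t\cdot a=\sum_{k=0}^K\Big[(w_k-1)\lambda_k+Y_{\nu_k(t)}(a)\Big],\tag{9}$$

and in other rounds $u_t=0$. Deeper blocks thus pay slightly more, but failing the current test costs more than any bonus. The loss vector is $l_t=-u_t/((K+1)n^2)$. It has $\ell_1$ norm at most $1$ and length at most $T$. The whole sequence can be generated from $G$ in advance, in polynomial time.

We say that the learner **anticipates** if, in some round $t$, it lists a point $a$ such that $Y_\nu(a)>\eta\lambda_k$ for some node $\nu$, of some depth $k$, that starts at or after $t$.

### 4.3 The regret of a learner that does not anticipate

Consider a point $a$ that has positive probability in some live round, and let $\tau$ be the first such round. Write $m$ for the sum of $p_t(a)$ over all live rounds, and $m(\nu)$ for the sum over the live rounds below $\nu$. Define

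$$\bar m_k=m-m(\nu_k(\tau))\quad(k<K),\qquad\bar m_K=m.$$

In each round counted by $\bar m_k$, the current node at depth $k$ starts at or after $\tau$. So, if the learner does not anticipate, Eq. 9 bounds the total payoff earned by playing $a$:

$$\sum_tp_t(a)\,u_t\cdot a\ \le\ \sum_k\lambda_k\big(w_km-(1-\eta)\bar m_k\big).$$

Now take a node $\nu$ of depth $|\nu|$ and a key with value $1$ on its test. This key earns $w_{|\nu|}$ in live rounds below $\nu$, and at least $w_{|\nu|}-1$ in other live rounds. Replacing $a$ by the best key therefore earns at least

$$V=\max_\nu\big(w_{|\nu|}m-m+m(\nu)\big).$$

This leads us to define

$$\Gamma(a)=\Big(V-\sum_k\lambda_k\big(w_km-(1-\eta)\bar m_k\big)\Big)_+ .\tag{10}$$

If the learner does not anticipate, then each $\Gamma(a)$ is at most the positive part of the gain from replacing $a$ by some key. Summing Eq. 2 over all keys, and undoing the scaling of the losses, gives $\sum_a\Gamma(a)\le(K+1)^2n^3\rho_T^\sigma$. In every case $\Gamma(a)\le2m$. Hence

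$$\mathbb E\sum_a\Gamma(a)\ \le\ n^4\,\mathbb E\rho_T^\sigma+2T\,P(\text{anticipation}).\tag{11}$$

The left side is large no matter what the learner does. The proof is in Appendix C.

**Lemma 4** *Every mixed learner satisfies* $\ \mathbb E\sum_a\Gamma(a)\ge\beta^3w_0^2(2-\beta)^K/16$.

We have $w_0\ge\frac12\exp(-\beta K)$ and $(2-\beta)^K\ge T\exp(-\beta K)$. Also $\exp(-3\beta K)\ge T^{-5\beta}\ge T^{-\delta/4}$. So the bound in Lemma 4 is at least $\beta^3T^{1-\delta/4}/64$. By the choice of $C$,

$$n^4\,\mathbb E\rho_T^\sigma\le n^{4+b(h+3)}T^{1-\delta}\le T^{1-3\delta/4}.$$

For large $n$, Eq. 11 now yields

$$P(\text{anticipation})\ge2/T.\tag{12}$$

### 4.4 From anticipation to coloring

Call a point of $A$ **light** if each of its slots has at most $\sqrt n$ heavy vertices. If fewer than $r/h$ of the vertices in a test at depth $k$ are heavy in their slots, the value of the test is at most $2\lambda_k/h=\eta\lambda_k$. So, for a fixed light point, a random test has value above $\eta\lambda_k$ with probability at most

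$$2^rn^{-r/(2h)}=2^rn^{-C(b+3)}.$$

The points listed up to and including the round at which $\nu$ starts are independent of the test at $\nu$. There are at most $T^b$ such points, and fewer than $2T$ nodes. By a union bound, the learner anticipates with a light point with probability $O(T^{-2})$. Comparing with Eq. 12, it lists a point that is not light with probability at least $1/T$.

From such a point we read off more than $\sqrt n$ vertices that contain no $h$-clique. The Erdős–Szekeres argument [20] finds, in polynomial time, an independent set of size $M$ among any $M^{h-1}$ vertices with no $h$-clique. Indeed, for $h=2$ there are no edges. For $h>2$, if some vertex has at least $M^{h-2}$ neighbors, we recurse on them, since they contain no $(h-1)$-clique. Otherwise the greedy algorithm selects at least $M$ vertices.

Running the learner $nT$ times, we therefore find an independent set of size at least $n^{1/(2h)}$, except with probability $\exp(-n)$. This works for every large $n$-vertex graph with chromatic number at most $n^{1/r}$.

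Now take an arbitrary $n$-vertex graph. While at least $\sqrt n$ vertices remain, apply this procedure to the remaining graph, give the resulting independent set a new color, and delete it. When fewer remain, or when the procedure fails, give each remaining vertex its own color.

If the chromatic number is at most $n^{1/(2r)}$, then every call meets the hypothesis above. With high probability we use at most $n^{1-1/(4h)}+\sqrt n\le n^{1-1/(2r)}$ colors. If the chromatic number is larger, then even $n$ colors are within a factor $n^{1-1/(2r)}$ of optimal. By Zuckerman's theorem NP ⊆ BPP, and this implies NP = RP [21]. We have shown the following.

**Theorem 5** *If some efficient mixed learner has a polynomial rate against oblivious opponents, then NP = RP.*

The graph enters only through the loss vectors. So even unlimited preprocessing of the feasible region, summarized as advice of polynomial length, cannot help unless NP ⊆ P/poly.

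Combining Theorem 5 with Corollary 3 gives the promised equivalence. (The second statement below implies the third because point masses are mixed strategies.)

**Theorem 6** *The following statements are equivalent for OCPs on polytopes.*

1. *NP = RP.*
2. *Some efficient learner plays only corners and has expected σ-regret $\mathrm{poly}(s)\sqrt T\log^2T$ against adaptive opponents.*
3. *For some $\delta>0$, some efficient mixed learner has expected σ-regret $\mathrm{poly}(s)\,T^{1-\delta}$ against oblivious opponents.*

## 5 Equilibria and Regret

The report [1] states without proof that no σ-regret is equivalent to no swap regret. We can now say in what sense this is true. For $0<\epsilon\le1$, round the values of a swap transformation to an $\epsilon$-net of $A$ with at most $(3/\epsilon)^d$ points. This changes its regret by at most $\epsilon T$, and the rounded map splits into one σ-transformation for each point of the net. This proves:

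**Proposition 7** *For every $0<\epsilon\le1$,* $\ \rho_T^\sigma\le\rho_T^{\rm SWAP}\le(3/\epsilon)^d\rho_T^\sigma+\epsilon T$.

So the two notions agree in the limit. Their statistical rates are exponentially far apart, by Theorem 2 and the lower bound of [8]. For efficient learners they are alike again, in that neither admits a polynomial rate if NP ≠ RP.

The same splitting applies to transformations that either keep an action or move it to one of $q$ targets. Regret against them lies between $\rho_T^\sigma$ and $q\rho_T^\sigma$. So Theorem 6 also holds for these transformations whenever $1\le q\le\mathrm{poly}(s)$.

### 5.1 Repeated games

Consider a convex game in which player $i$ has feasible region $A_i\subset\mathbb R^d$ and a multilinear reward $r_i$ with values in $[0,1]$. Call a distribution over joint actions an **$\epsilon$-σ-equilibrium** if

$$\mathbb E\big[r_i(\phi(a_i),a_{\neg i})-r_i(a)\big]\le\epsilon$$

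for every player $i$ and every σ-transformation $\phi$ of $A_i$. For $\epsilon=0$ this is the definition of correlated equilibrium in [1].

When the players randomize independently, each faces an adaptive opponent. Player $i$ can take $L$ to be all vectors in the span of $A_i-A_i$ that satisfy our scaling condition, so it needs to know only its own feasible region and loss vectors. Its gain from $\phi$ under the empirical distribution of play is its regret against $\phi$ divided by $T$. Theorem 2 and a union bound give:

**Corollary 8** *If every player runs the algorithm of Sec. 3 with a horizon $T=\tilde O(d^2/\epsilon^2)$, then the empirical distribution of play is an $\epsilon$-σ-equilibrium with probability at least $1-\gamma$. The notation hides factors polylogarithmic in $d$, $1/\epsilon$, $1/\gamma$ and the number of players.*

## 6 Discussion

We have shown that σ-regret can be minimized at nearly the usual $\sqrt T$ rate, and that doing so efficiently, at any polynomial rate, is possible exactly when NP = RP. A polynomial number of plays carries enough information to reach an approximate correlated equilibrium in the sense of [1]. The obstacle is computational: the learner has to find a few actions that will serve in many situations it has not yet met.

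Two recent hardness results are related to ours. Anagnostides et al. [22] prove that it is PPAD-hard to compute a correlated equilibrium of a polytope game with a prescribed polynomial bound on its support. Their reduction needs an accuracy that is small relative to the support, so it does not cover learners whose support grows with $1/\epsilon$. Assos, Brahmbhatt and Hazan [23] separate statistical from efficient regret for tracking a small set of comparators. Their separation concerns the dependence on the dimension and the other size parameter, and rests on a planted clique assumption. Ours concerns the exponent of $T$, and rests on a worst-case assumption that is also necessary.

Several questions remain. The best dependence on the dimension in Theorem 2 lies between $\sqrt d$, which external regret requires on the cube, and $d$. Our hard regions form an explicit family of polytopes, and we do not know whether cubes or extensive-form strategy sets are hard as well. Finally, Theorem 5 concerns learners that must cope with arbitrary opponents. It leaves open whether a centralized algorithm can compute an $\epsilon$-σ-equilibrium in time polynomial in $1/\epsilon$ and the size of the game.

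## References

[1] G. Gordon, A. Greenwald, C. Marks, and M. Zinkevich. No-regret learning in convex games. Technical Report CS-07-10, Brown University, 2007.

[2] C. Daskalakis, G. Farina, M. Fishelson, C. Pipis, and J. Schneider. Efficient learning and computation of linear correlated equilibrium in general convex games. In *STOC*, 2025.

[3] B. H. Zhang, I. Anagnostides, E. Tewolde, R. E. Berker, G. Farina, V. Conitzer, and T. Sandholm. Learning and computation of Φ-equilibria at the frontier of tractability. In *EC*, 2025.

[4] G. Stoltz and G. Lugosi. Learning correlated equilibria in games with compact sets of strategies. *Games and Economic Behavior*, 59:187–208, 2007.

[5] M. Fishelson, R. Kleinberg, P. Okoroafor, R. Paes Leme, J. Schneider, and Y. Teng. Full swap regret and discretized calibration. In *ALT*, 2025.

[6] Y. Dagan, C. Daskalakis, M. Fishelson, and N. Golowich. From external to swap regret 2.0: An efficient reduction and oblivious adversary for large action spaces. In *STOC*, 2024.

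[7] B. Peng and A. Rubinstein. Fast swap regret minimization and applications to approximate correlated equilibria. In *STOC*, 2024.

[8] C. Daskalakis, G. Farina, N. Golowich, T. Sandholm, and B. H. Zhang. A lower bound on swap regret in extensive-form games. arXiv:2406.13116, 2024.

[9] E. Hazan and S. Kale. Computational equivalence of fixed points and no regret algorithms, and convergence to equilibria. In *NIPS*, 2007.

[10] V. Vovk, A. Takemura, and G. Shafer. Defensive forecasting. In *AISTATS*, 2005.

[11] D. P. Foster and S. Hart. Forecast hedging and calibration. *Journal of Political Economy*, 129(12), 2021.

[12] G. Farina and J. C. Perdomo. An efficient black-box reduction from online learning to multicalibration, and a new route to Φ-regret minimization. arXiv:2604.19592, 2026.

[13] D. Haussler and E. Welzl. ε-nets and simplex range queries. *Discrete & Computational Geometry*, 2:127–151, 1987.

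[14] N. Alon, B. Awerbuch, Y. Azar, N. Buchbinder, and J. Naor. The online set cover problem. *SIAM Journal on Computing*, 39(2):361–370, 2009.

[15] L. Hu, J. Schneider, and Y. Wu. Near-optimal swap regret minimization for convex losses. arXiv:2602.08862, 2026.

[16] D. Zuckerman. Linear degree extractors and the inapproximability of max clique and chromatic number. *Theory of Computing*, 3:103–128, 2007.

[17] U. Feige and J. Kilian. Zero knowledge and the chromatic number. *Journal of Computer and System Sciences*, 57(2):187–199, 1998.

[18] L. Pitt and L. G. Valiant. Computational limitations on learning from examples. *Journal of the ACM*, 35(4):965–984, 1988.

[19] M. Padberg. The Boolean quadric polytope: Some characteristics, facets and relatives. *Mathematical Programming*, 45:139–172, 1989.

[20] P. Erdős and G. Szekeres. A combinatorial problem in geometry. *Compositio Mathematica*, 2:463–470, 1935.

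[21] K.-I. Ko. Some observations on the probabilistic algorithms and NP-hard problems. *Information Processing Letters*, 14(1):39–43, 1982.

[22] I. Anagnostides, C. Daskalakis, G. Farina, N. Golowich, T. Sandholm, and B. H. Zhang. Fixed sets and the hardness of computing correlated equilibria. arXiv:2610.28141, 2026.

[23] A. Assos, A. Brahmbhatt, and E. Hazan. Tracking a small set of experts in online convex optimization. arXiv:2610.20416, 2026.

[24] M. Bellare, O. Goldreich, and E. Petrank. Uniform generation of NP-witnesses using an NP-oracle. *Information and Computation*, 163(2):510–526, 2000.

[25] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, 2003.

## A Proof of Lemma 1

Let $\mathcal H$ be the family of nonempty sets of the form $\{x\in X:\mu\cdot x<z\}$, with $\mu\in\mathcal M$ and $z\in\mathbb R$. It has at most $N|\mathcal M|$ members. We will show that the entries with toll $\theta_j$ meet every member of weight at least $2^{-j}$, at all times.

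Regard the creation of the initial pool as round $0$. For $H\subseteq X$, a single trial in round $t$ adds a point of $H$ with probability

$$q_0(H)=W_1(H),\qquad q_t(H)=\frac{W_{t+1}(H)-W_t(H)}{|W_t|}\quad(t\ge1).$$

This number is determined before the trials of round $t$ are made. Let $n_{j,t}(H)$ be the number of entries with toll $\theta_j$ and point in $H$ at the start of round $t$. Since $(1\pm q)^M\le\exp(\pm Mq)$, both of the processes

$$\mathbf 1[n_{j,t}(H)=0]\,\exp\Big(2^j\Lambda\sum_{0\le t'<t}q_{t'}(H)\Big),\qquad 2^{\,n_{j,t}(X)-2^j\Lambda}\,\exp\Big(-2^j\Lambda\sum_{1\le t'<t}q_{t'}(X)\Big)\tag{13}$$

are nonnegative supermartingales with initial value $1$. The first starts at $t=0$ and the second at $t=1$. By Ville's maximal inequality, each ever reaches $\exp(\Lambda/3)$ with probability at most $\exp(-\Lambda/3)$. Over all $j$ and $H\in\mathcal H$ there are at most $2(J+1)N|\mathcal M|$ such processes. So, with probability at least $1-\gamma/2$, all of them stay below $\exp(\Lambda/3)$. Assume this event.

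We prove by induction that $|W_{t+1}|\le(1+1/T)|W_t|$ for all $t\le T$. If this holds in earlier rounds, then $1\le|W_{t'}|\le3$ for $t'\le t$, and therefore $\sum_{t'<t}q_{t'}(H)\ge W_t(H)/3$. The first process in Eq. 13 then shows that

$$H\in\mathcal H,\quad n_{j,t}(H)=0\qquad\Longrightarrow\qquad W_t(H)<2^{-j}.$$

Consider $H_j=\{x\in X:g_t(x)>\theta_j\}$, which is empty or belongs to $\mathcal H$. An entry with toll $\theta_j$ and point $x\in H_j$ would have $\mu_t\cdot x+\theta_j<\mu_t\cdot a_t+c_{e_t}$, contrary to the choice of $e_t$. So $W_t(H_j)<2^{-j}$.

Because $g_t\le2=2\theta_J$, we have the pointwise bound $g_t\le\theta_0+\sum_{j=0}^J\theta_j\mathbf 1_{H_j}$. Hence

$$\sum_xW_t(x)g_t(x)\le\theta_0|W_t|+(J+1)\theta_0\le(J+2)\theta_0|W_t|.$$

It follows that $|W_{t+1}|\le(1+\theta_0^2)|W_t|\le(1+1/T)|W_t|$. This completes the induction and gives $|W_{T+1}|\le3$.

It also gives $q_t(X)\le1/T$ for $t\ge1$. The second process in Eq. 13 now yields

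$$\big(n_{j,T+1}(X)-2^j\Lambda\big)\ln2\le2^j\Lambda+\Lambda/3,$$

so $n_{j,T+1}(X)\le3\cdot2^j\Lambda$. □

## B Proof of Corollary 3

Let $X$ be the set of corners of $A$. A corner is determined by its tight inequalities, so $N\le2^s$. Let $\mathcal M$ consist of the points of $L$ whose coordinates are multiples of $1/(dT)$. Rounding toward zero maps $L$ into $\mathcal M$ with $\ell_1$ error at most $1/T$, and $|\mathcal M|\le(2dT+1)^d$. With $\gamma=1/T$ we can take $\Lambda=O(s+d\log(dT))$. The total number of trials is then polynomial, and so is the size of the pool.

*Sampling.* Bellare, Goldreich and Petrank [24] show that, for every NP relation, a probabilistic polynomial-time algorithm with an NP oracle can output a uniformly random witness of any instance that has one. It may instead report failure, with a probability that repetition makes exponentially small.

A corner, written in lowest terms, has polynomial length and can be recognized in polynomial time. Let $\omega(x)$ be either $NW_t(x)$ or $\Psi_t(x)$. This is a rational number in $[2^{-T},2^T]$, computable in polynomial time from $x$ and the history. For a polynomially bounded integer $P$, the pairs $(x,i)$ with $x$ a corner and $1\le i\le\lceil2^P\omega(x)\rceil$ are the witnesses of an NP relation. The first component of a uniform witness is within $O(2^{T-P})$ of the desired distribution in total variation. So all of our polynomially many samples can be drawn with total error $O(1/T)$.

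*Step 1.* The vectors $\pi_e(x)(a_e-x)$ lie in $[-1,1]^d$. By Hoeffding's inequality, polynomially many samples from $\Psi_t$ give averages $\hat v_e$ with $\|\hat v_e-v_e\|_\infty\le1/(2T)$ for all entries, except with probability $1/T^2$.

Now run online gradient ascent [25] on $L$. At iterate $l^{(i)}$, let $\mu^{(i)}\in\mathcal M$ be its rounding, and use $\hat v_{e(\mu^{(i)})}$ as the gain vector. After $O(dT^2)$ iterations, the average of $(l-l^{(i)})\cdot\hat v_{e(\mu^{(i)})}$ is at most $1/T$ for every $l\in L$. Replacing $l^{(i)}$ by $\mu^{(i)}$ adds at most $1/T$, and so does replacing $\hat v$ by $v$. The uniform distribution on the $\mu^{(i)}$ therefore satisfies Eq. 4.

The implementation can thus be coupled to a valid run of the algorithm of Sec. 3 so that the two differ with probability $O(1/T)$. Since σ-regret never exceeds $T$, its expectation is at most $22(J+2)\Lambda\sqrt T+O(1)$. If NP = RP, each oracle call can be answered in randomized polynomial time with exponentially small error, and the same bound holds. □

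## C Proof of Lemma 4

The idea is to compare how much a point is played before and after a suitable moment. If nearly all of its play comes afterward, it has regret for certain. Play that comes beforehand produces regret in expectation, because the learner does not yet know which subtrees will be erased.

Fix a point $a$, with $\tau$, $m$, $\bar m_k$ and $V$ as in Sec. 4.3. Abbreviate $\nu_k=\nu_k(\tau)$ and $m_k=m(\nu_k)$, so that $m=m_0\ge m_1\ge\dots\ge m_K$. Define

$$\Delta_k=V-w_km+\bar m_k,\qquad S=\sum_k\lambda_kw_k\ge w_0.$$

We call $\lambda_kw_k$ the **stake** of $a$ at depth $k$.

Taking $\nu$ to be the root in the definition of $V$ shows that $V\ge0$, and so $\bar m_k\le\Delta_k+w_km$. Since $\sum_k\lambda_k=1$, Eq. 10 gives

$$\Gamma(a)=\Big(\sum_k\lambda_k(\Delta_k-\eta\bar m_k)\Big)_+\ \ge\ \Big((1-\eta)\sum_k\lambda_k\Delta_k-\eta Sm\Big)_+ .\tag{14}$$

For $k<K$, take $\nu$ in the definition of $V$ to be $\nu_k$, then $\nu_{k+1}$, then the sibling of $\nu_{k+1}$. Using $w_{k+1}-w_k=\beta w_k$, we obtain

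$$\Delta_k\ge0,\qquad\Delta_k\ge\beta w_km-(m_k-m_{k+1}),\qquad\Delta_k\ge\beta w_km-m_{k+1}.\tag{15}$$

At the last depth, $\Delta_K=V+m/2\ge\beta w_Km$.

Let $j=j(a)$ be the least depth such that depths $0,\dots,j$ hold at least half of the total stake $S$. Then depths $j,\dots,K$ also hold at least half. Define the **early mass** of $a$ by $f(a)=m_{j+1}$ if $j<K$, and $f(a)=0$ if $j=K$.

*Points with little early mass.* Suppose $f(a)\le\beta w_0m/2$. By the third inequality in Eq. 15 and the bound on $\Delta_K$, we have $\Delta_k\ge\beta w_km/2$ for every $k\ge j$. Then Eq. 14 gives

$$\Gamma(a)\ge Sm\big((1-\eta)\beta/4-\eta\big)\ge\beta w_0m/8.$$

So, whether or not the supposition holds,

$$m\le\frac{8\,\Gamma(a)+2f(a)}{\beta w_0}.\tag{16}$$

*The cost of early mass.* Suppose $j<K$. Call a depth $k\le j$ **closed** if $\nu_{k+1}$ is a right child, or if it is a left child whose sibling is erased. In either case, every live round from $\tau$ onward that lies below $\nu_k$ also lies below $\nu_{k+1}$. Hence $m_k=m_{k+1}$, and the second inequality in Eq. 15 gives $\Delta_k\ge\beta w_km$.

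Let $Z(a)$ be the fraction of the stake $S$ held by closed depths. By Eq. 14 and the inequality $Sm\ge w_0f(a)$,

$$\Gamma(a)\ge Sm\big((1-\eta)\beta Z(a)-\eta\big)_+\ge w_0f(a)\big((1-\eta)\beta Z(a)-\eta\big).\tag{17}$$

Now fix a leaf $\tau$ and a depth $j<K$, and let $t^*$ be the last leaf below $\nu_{j+1}(\tau)$. Condition on the learner's random bits, on all the tests, and on the erasures of all nodes that start at or before $t^*$. This determines $p_1,\dots,p_{t^*}$ and which of these rounds are live. It therefore determines the set of points whose first live round is $\tau$ and whose median depth is $j$, along with their stakes and early masses.

Consider a depth $k\le j$. If $\nu_{k+1}(\tau)$ is a right child, then $k$ is closed. If it is a left child, then its sibling starts after $t^*$, and so is erased with conditional probability $\beta$. Depths $0,\dots,j$ hold at least half of the stake, so each of our points has conditional expectation $\mathbb E\,Z(a)\ge\beta/2$.

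Since $\eta=\beta^2/8$, we have $(1-\eta)\beta^2/2-\eta\ge\beta^2/4$. Taking expectations in Eq. 17, and summing over $\tau$ and $j$,

$$\mathbb E\sum_a\Gamma(a)\ \ge\ \frac{\beta^2w_0}4\,\mathbb E\sum_af(a).\tag{18}$$

Points with $j=K$ contribute nothing to the right side and a nonnegative amount to the left.

Finally, the masses $m$ of all the points add up to the number of live rounds. Summing Eq. 16 and applying Eq. 18,

$$(2-\beta)^K\le\Big(\frac8{\beta w_0}+\frac8{\beta^3w_0^2}\Big)\,\mathbb E\sum_a\Gamma(a)\le\frac{16}{\beta^3w_0^2}\,\mathbb E\sum_a\Gamma(a).\qquad\square$$
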